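# Polynomial-Size CNFs with Nearly Maximal Quantum Communication Complexity, and Limits on Polynomial Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fatehpuria, Patel and Servedio [CFPS26] recently showed how to learn depth-three circuits of size $n^\gamma$ in time $2^{n-\Omega(n/\gamma)}$, by running Perceptron over features modeled on a quantum walk. More generally, a protocol that evaluates CNFs with $Q$ qubits and small error gives a mistake bound of roughly $4^Q$, and $Q=\lceil n/2\rceil$ is trivial with shared entanglement. The best known lower bound on $Q$ for polynomial-size CNFs, or for any function in $\mathsf{AC}^0$, was $\Omega(n^{1-\delta})$. This left room for a mistake bound of $2^{o(n)}$ by the same route.

In this work we close that route. For every sufficiently large constant $\gamma$, we construct a CNF $g$ of size $n^\gamma$ and width $\gamma\log n$ such that computing $g(x\oplus y)$ requires
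$$\Big(1-O\Big(\frac{\log\gamma}{\gamma}\Big)\Big)\cdot\frac n2$$
qubits, with arbitrary shared entanglement and any number of rounds. For CNFs of this width, the savings term is tight up to the factor $\log\gamma$. The proof combines a quantum cut-and-paste argument with a local extractor whose output is longer than its seed.

We also prove a dichotomy for arbitrary feature maps. Either polynomial-size depth-three circuits can be learned in time $2^{o(n)}$, or the Perceptron margin bound saves only $O(n\log\gamma/\gamma)$ in the exponent at depth three and gives no polynomial savings at depth four. We do not determine which alternative holds.

## 1 Introduction

Many of the fastest distribution-free learning algorithms represent the target as a halfspace over a fixed set of features. Polynomial-size DNF formulas, for example, can be learned this way in time $2^{\tilde O(n^{1/3})}$ [KS04]. At depth three the picture is very different: no algorithm is known to run in time $2^{o(n)}$.

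Servedio and Tan [ST17] proposed measuring progress by the *savings* over the $2^n$ cost of memorization, and obtained time $2^{n-\Omega(n/\log n)}$ at depth three. This was recently improved in [CFPS26] to $2^{n-\Omega(n/\gamma)}$ for circuits of size $n^\gamma$. Three questions follow. Must the savings decay with $\gamma$? Can the method reach $2^{o(n)}$? Can it reach depth four?

**Prior work: the approach of [CFPS26], seen as a protocol.** The analysis in [CFPS26] approximates each CNF by a polynomial modeled on quantum walk search [Sze04, MNRS11]. This is an instance of a general recipe. Suppose Alice holds $x\in\{0,1\}^n$, Bob holds a CNF $g$, and they compute $g(x)$ using shared entanglement and $Q$ qubits of communication. By a theorem of Linial and Shraibman [LS09], the acceptance probability has the form $\langle\Phi(x),w_g\rangle$ with $\|\Phi(x)\|\le1$ and $\|w_g\|=O(2^Q)$. If the error is at most $1/(4s)$, then Perceptron over $\Phi$ and a constant feature learns any OR of $s$ such CNFs with $O(s^24^Q)$ mistakes.

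Superdense coding gives $Q=\lceil n/2\rceil$, which matches memorization. Polynomial savings correspond to $Q\le(1-c)n/2$, and $Q=o(n)$ would give $2^{o(n)}$ mistakes.

Known lower bounds did not exclude $Q=o(n)$. Razborov [Raz03] proved an $\Omega(\sqrt n)$ bound for set disjointness. Bun and Thaler [BT17] obtained $\Omega(n^{1-\delta})$ for $\mathsf{AC}^0$ circuits whose depth depends on $\delta$. Sherstov [She22] obtained $\Omega(n^{1-\delta})$ for CNFs whose width and size exponent depend on $\delta$.

### 1.1 Our main result: a nearly maximal lower bound for CNFs

Let $Q^*$ denote quantum communication complexity with shared entanglement and error $1/3$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every constant $\gamma\ge C$ and all sufficiently large $n$. There is a CNF $g$ on $n$ variables, constructible in time $n^{O(\gamma)}$, with at most $n^\gamma$ clauses of width at most $\gamma\log n$, such that*
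$$Q^*\big(g(x\oplus y)\big)\ \ge\ \Big(1-\frac{C\log\gamma}{\gamma}\Big)\frac n2 .$$

The function $g(x\oplus y)$ is itself a CNF on $2n$ variables with at most $n^{2\gamma}$ clauses. To our knowledge, Theorem 1 is the first linear quantum communication lower bound for a function in $\mathsf{AC}^0$. The negation has nondeterministic communication complexity $O(\log n)$. So for every constant $\varepsilon>0$ we get an explicit separation of $O(\log n)$ versus $(1/2-\varepsilon)n$ between nondeterministic and quantum communication.

For fixed $y$, the function $x\mapsto g(x\oplus y)$ is a CNF of the same size as $g$. Hence the quantity $4^Q$ in the recipe above is always at least $2^{n-O(n\log\gamma/\gamma)}$.

The same proof handles smaller widths, with a size exponent that does not depend on the width.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all $C\le k\le\log n$. If Alice holds $x\in\{0,1\}^n$ and Bob holds a width-$k$ CNF $g$ with at most $n^C$ clauses, then computing $g(x)$ has $Q^*\ge n^{1-C/k}$.*

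Both bounds are close to optimal. The next statement is the walk of [CFPS26] run as a protocol, and we include it for comparison.

**Proposition 3.** *Fix constants $\gamma,c\ge1$ and let $1\le k\le\gamma\log n$. Width-$k$ CNFs can be evaluated with error $n^{-c}$ using shared entanglement and $(\frac12+o(1))\,n^{1-1/(8k)}$ qubits.*

Thus the complexity is $n^{1-\Theta(1/k)}$ for $C\le k\le\log n$. At width $\gamma\log n$, the fraction of $n/2$ that can be saved lies between $\Omega(1/\gamma)$ and $O(\log\gamma/\gamma)$.

**Arbitrary feature maps.** A feature map need not come from a protocol. Let $\mathsf{PM}_d(n,s)$ be the best mistake bound that the Perceptron convergence theorem gives, over all feature maps, for $n$-variable circuits of depth $d$ and size $s$ (see Section 3.3). The analysis of [CFPS26] shows that $\mathsf{PM}_3(n,n^\gamma)\le2^{n-\Omega(n/\gamma)}$. The rate $\log\gamma/\gamma$ is a threshold here as well.

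**Theorem 4.** *At least one of the following holds.*

* **(A)** *For every constant $\gamma$, depth-three circuits of size $n^\gamma$ have threshold degree $o(n)$, and can be learned in the mistake-bound model in time $2^{o(n)}$.*
* **(B)** *There is a constant $C'$ with two properties. For every $\gamma\ge C'$, we have $\mathsf{PM}_3(n,n^\gamma)\ge2^{(1-C'\log\gamma/\gamma)n}$ for infinitely many $n$. For every $c>0$, we have $\mathsf{PM}_4(n,n^{C'})\ge2^{(1-c)n}$ for infinitely many $n$.*

So a margin bound with savings rate $\omega(\log\gamma/\gamma)$ at depth three would already give subexponential learning. The same is true of margin bounds with polynomial savings at depth four for every polynomial size.

**What we do not prove.** We do not decide whether depth-three circuits can be learned in time $2^{o(n)}$, and we prove no unconditional lower bound on learning. In fact, a variant of our hard CNF has approximate degree $\tilde O(\sqrt n)$ (Proposition 16). Theorem 1 shows that a subexponential mistake bound needs an argument that does not bound the margin by the cost of a quantum protocol.

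**The central tool and its origins.** Our hard function is the negation of an OR of overlapping equality tests. Functions of this shape refuted the log-approximate-rank conjecture [CMS19], and versions built from subspace designs were studied in [CGS21]. Anshu, Boddu and Touchette [ABT19] and Sinha and de Wolf [SdW19] proved sublinear quantum lower bounds for the function of [CMS19]. Like them, we show that some test receives almost no information and then apply a cut-and-paste argument, in our case that of Jain, Radhakrishnan and Sen [JRS03].

What is new is to take the tests from a local extractor. Such tests remain hidden until almost the whole input has been sent. The extractor is assembled from known ideas: sample-then-hash [Vad04, KR11], the quantum leftover hash lemma [Ren05], and Trevisan's construction [NW94, Tre01, DPVR12]. We prove the version we need.

## 2 Technical Overview

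### 2.1 Hiding one violated constraint

Given linear maps $h_e$ with $m$-bit outputs, indexed by seeds $e\in E$, let $g(x\oplus y)$ state that $h_e(x)\ne h_e(y)$ for every $e$. We need three properties.

1. Each $h_e$ reads $O(\log n)$ bits, and $|E|=\mathrm{poly}(n)$. Then $g$ is a polynomial-size CNF.
2. $2^m\gg|E|$. Then independent uniform inputs almost always satisfy $g$.
3. For most $e$, the value $h_e(x)$ looks uniform, up to inverse-polynomial error, to anyone with at most $\Lambda$ bits of quantum information about $x$.

One qubit of communication reveals at most two bits. So for any protocol with at most $\Lambda/2$ qubits there is a seed $e$ such that, on independent inputs, each player learns almost nothing about the other's value of $h_e$. The cut-and-paste argument then shows that the protocol behaves almost identically when the two values are forced to be equal. But forcing equality falsifies $g$.

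### 2.2 The warmup result: $\Omega(n)$ qubits

Sample $O(\log n/\beta)$ coordinates and hash them. This behaves like a universal hash function on pairs at distance at least $\beta n$. Closer pairs are so rare that the leftover hash lemma survives leakage $(1-O(\beta\log(1/\beta)))n$.

This family has Properties 1 and 3, but its seed is longer than its output. Reusing one seed on a constant number of disjoint segments gives Property 2 and loses a constant factor in the lower bound.

### 2.3 The full result: almost $n/2$ qubits

To avoid that loss, every copy of the hash reads the whole input, and the seeds of the copies overlap like lines in an affine plane. For any one copy, the possible outputs of all the others fit in a table of $\tilde O(\sqrt n)$ bits. Revealing this table barely increases the leakage. Taking $\beta=\Theta(1/\gamma)$ gives Theorem 1.

## 3 Preliminaries

Logarithms are base two, $\mathrm{Ent}$ is the binary entropy function, and $n$ is sufficiently large. Expectations over finite sets are uniform. For operators, $\|\cdot\|_p$ is the Schatten norm.

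### 3.1 The communication model

Alice and Bob share an arbitrary finite-dimensional pure state. A protocol of cost $Q$ has a fixed schedule of $Q$ steps. In each step, one player applies a unitary to their own registers, controlled by their input, and hands one qubit to the other player. At the end Bob performs a measurement, controlled by his input, and outputs the result.

We use Uhlmann's theorem together with the Fuchs–van de Graaf inequality.

**Fact 5.** *Let $\psi,\psi'$ be unit vectors on a bipartite system whose reduced states on Bob's side are $\rho,\rho'$. There is a unitary $U$ on Alice's side with $\|U\psi-\psi'\|\le\|\rho-\rho'\|_1^{1/2}$.*

We also use that the probabilities of a measurement outcome on two unit vectors differ by at most their Euclidean distance.

### 3.2 Expander walks

**Fact 6** (see [HLW06, Vad12]). *For every $M$ there is an explicit $8$-regular graph on $M^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $0.9$. In a regular graph with eigenvalue bound $\lambda$, a random walk with $L$ vertices and a uniform start stays inside a given set of density $\mu$ with probability at most $(\mu+\lambda(1-\mu))^L$.*

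### 3.3 Perceptron and threshold degree

Circuits have alternating layers with an OR gate on top, and size counts gates. For a class $\mathcal C$, let $\mathsf{PM}(\mathcal C)$ be the least $M$ for which there are a map $\Phi$ into a Euclidean unit ball and vectors $w_F$ with
$$\|w_F\|^2\le M\quad\text{and}\quad(2F(x)-1)\langle w_F,\Phi(x)\rangle\ge1\qquad\text{for all }F\in\mathcal C\text{ and all }x.$$
Perceptron over $\Phi$ makes at most $M$ mistakes.

This definition covers the algorithm of [CFPS26]. Separate copies of Perceptron on subcubes amount to one copy over a direct sum of feature spaces. A random feature map can be replaced by the direct sum of $\mathrm{poly}(n)$ samples, at a $\mathrm{poly}(n)$ cost in $M$.

The threshold degree $\deg_\pm F$ is the least degree of a real polynomial $p$ with $(2F(x)-1)p(x)>0$ for all $x$. Functions of threshold degree at most $d$ can be learned in the mistake-bound model in time $\mathrm{poly}\binom n{\le d}$ [MT94].

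## 4 From Resilient Hashing to Communication Lower Bounds

Let $\mathcal X$ be a finite vector space over $\mathbb F_2$.

**Definition 7.** An *encoding* is a family $\rho=(\rho_x)_{x\in\mathcal X}$ of density operators. It has *leakage at most $\Lambda$* if some density operator $\sigma$ satisfies $\rho_x\preceq2^\Lambda\sigma$ for all $x$. For $h:\mathcal X\to\mathbb F_2^m$, define
$$\Delta(h,\rho)=\sum_{a\in\mathbb F_2^m}\Big\|\,\mathbb E_x\big[(\mathbf 1[h(x)=a]-2^{-m})\rho_x\big]\Big\|_1 .$$
A family $(h_e)_{e\in E}$ is *$(\Lambda,\eta)$-resilient* if $\mathbb E_e\,\Delta(h_e,\rho)\le\eta$ for every encoding with leakage at most $\Lambda$.

The following bound is standard (compare [NS06]).

**Lemma 8.** *Run a protocol with Bob's input register in uniform superposition and Alice's input equal to $x$. Let $\rho^i_x$ be the state of all of Bob's registers after $i$ steps. Then $\rho^i$ has leakage at most $2i$. The same holds with the players exchanged.*

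*Proof.* Initially Bob's state does not depend on $x$. His unitaries and the loss of a qubit preserve a bound of the form $\rho_x\preceq K\sigma$. Alice's unitaries do not change his state.

Suppose he receives a qubit, so that his new state $\rho'_x$ has marginal $\rho_x$. Averaging $\rho'_x$ over conjugation by the four Pauli operators on the new qubit gives $\rho_x\otimes I/2$. One of the four terms is $\rho'_x$, so $\rho'_x\preceq4\rho_x\otimes I/2\preceq4K\sigma\otimes I/2$. ∎

**Theorem 9.** *Let $(h_e)_{e\in E}$ be a $(\Lambda,\eta)$-resilient family of linear maps $\mathcal X\to\mathbb F_2^m$, where $\Lambda\ge2$, $\eta\le10^{-4}\Lambda^{-3}$ and $|E|\le2^m/10$. Let $E^*$ be the set of $e$ for which $h_e$ is onto. For arbitrary $c_e\in\mathbb F_2^m$, put*
$$g(z)=\bigwedge_{e\in E^*}[\,h_e(z)\ne c_e\,].\tag{1}$$
*Then $Q^*(g(x\oplus y))>\Lambda/2$.*

*Proof.* Suppose a protocol has cost $Q\le\Lambda/2$.

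**Choosing a seed.** Lemma 8 gives $2(Q+1)\le2\Lambda$ encodings with leakage at most $\Lambda$, one for each player and each time $0\le i\le Q$. By averaging, some $e$ satisfies $\Delta(h_e,\rho)\le\eta':=2\Lambda\eta$ for all of them. Write $h=h_e$.

At time $0$ the encoding is constant, so $\sum_a|\Pr_x[h(x)=a]-2^{-m}|\le\eta'<1$. This sum is at least $1$ for a linear map that is not onto. Hence $e\in E^*$.

**Local unitaries.** Let $\psi_i(a,b)$ be the global state after $i$ steps when the input registers start in the uniform superpositions over $h^{-1}(a)$ and $h^{-1}(b)$. A star in either position denotes the uniform superposition over $\mathcal X$. Put $\psi_i=\psi_i(*,*)$.

Alice keeps her input register and uses it only as a control. So Bob's reduced states in $\psi_i(a,*)$ and $\psi_i$ are $\mathbb E_{x\in h^{-1}(a)}\rho_x^i$ and $\mathbb E_x\rho^i_x$. Their distance in trace norm, averaged over $a$, equals $\Delta(h,\rho^i)$.

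Fact 5, applied on each side, gives unitaries $U_{i,a}$ on Alice's registers and $V_{i,b}$ on Bob's registers at time $i$ with
$$\|U_{i,a}\psi_i-\psi_i(a,*)\|\le\alpha_i(a),\qquad\|V_{i,b}\psi_i-\psi_i(*,b)\|\le\beta_i(b).$$
By concavity, $\mathbb E_a\alpha_i(a)$ and $\mathbb E_b\beta_i(b)$ are at most $\sqrt{\eta'}$. At time $0$ we choose exact unitaries that act only on the input registers.

**Cut and paste.** Fix any $a,b$ and drop them from the notation. Let $\epsilon_i=\|\psi_i(a,b)-U_iV_i\psi_i\|$, so that $\epsilon_0=0$.

Suppose that in step $i+1$ Alice applies $W$ and sends a qubit. Then $V_i$ commutes with $U_i$, $W$ and $U_{i+1}$, since it acts on disjoint registers. Writing $\approx_\delta$ for distance at most $\delta$,
$$\begin{aligned}
\psi_{i+1}(a,b)&\approx_{\epsilon_i}V_iWU_i\psi_i\\
&\approx_{\alpha_i}V_i\psi_{i+1}(a,*)\\
&\approx_{\alpha_{i+1}}V_iU_{i+1}\psi_{i+1}=U_{i+1}WV_i\psi_i\\
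&\approx_{\beta_i}U_{i+1}\psi_{i+1}(*,b)\\
&\approx_{\beta_{i+1}}U_{i+1}V_{i+1}\psi_{i+1}.
\end{aligned}$$
Bob's steps are symmetric, so in all cases $\epsilon_{i+1}\le\epsilon_i+\alpha_i+\alpha_{i+1}+\beta_i+\beta_{i+1}$. At the end,
$$\|\psi_Q(a,b)-U_Q\psi_Q(*,b)\|\le\epsilon_Q+\beta_Q .$$
The unitary $U_Q$ does not affect Bob's measurement. So the acceptance probabilities on $\psi_Q(a,b)$ and $\psi_Q(*,b)$ differ by at most $\epsilon_Q+\beta_Q$.

**The contradiction.** Take $a$ uniform and $b=a\oplus c_e$. Each $\alpha_i$ depends only on $a$, each $\beta_i$ depends only on $b$, and both $a$ and $b$ are uniform. The two average acceptance probabilities therefore differ by at most
$$(4Q+1)\sqrt{\eta'}\le3\Lambda\sqrt{2\Lambda\eta}<0.05 .$$

Every input pair in $\psi_Q(a,b)$ has $g(x\oplus y)=0$, so the first average is at most $1/3$. The second is the acceptance probability on independent uniform inputs. These satisfy $g$ with probability at least $1-|E|2^{-m}\ge0.9$, so the second average is at least $0.6$. This is a contradiction. ∎

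## 5 Warm-up: A Linear Lower Bound

From now on $\mathcal X=(\mathbb F_2^\ell)^N$ with $N\ell\le n$, and we call the $N$ coordinates *symbols*. Except in Section 6.3, we have $\ell=1$ and $N=n$. We fix $v=\lceil\frac12\log n\rceil$ and the prime $t=947$.

### 5.1 Probes

**Definition 10.** A *$(k_0,\Lambda_0)$-probe* is a random set $I\subseteq[N]$ of size at most $k_0$, generated from at most $450\log n$ uniform bits, such that $\Pr_I[z_I=0]\le n^{-10}$ for all but a $2^{-\Lambda_0}$ fraction of $z\in\mathcal X$.

Since $z=0$ is always an exception, $\Lambda_0\le n$. The next lemma is the standard hitting sampler (compare [BGG93]).

**Lemma 11.** *For every constant $0<\beta\le1/2$, the space $\mathbb F_2^n$ has an explicit probe with $k_0=705\log n/\beta$ and $\Lambda_0=(1-\mathrm{Ent}(\beta))n$.*

*Proof.* The strings of weight less than $\beta n$ form at most a $2^{-\Lambda_0}$ fraction. Fix any other $z$.

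Identify $[n]$ with a subset of $\mathbb F_M$, where $M<2n$ is a power of two, and fix $\Xi\subseteq\mathbb F_M$ of size $\lceil4/\beta\rceil$. For uniform $(a,b)\in\mathbb F_M^2$, the points $a+b\xi$ with $\xi\in\Xi$ are uniform and pairwise independent. The support of $z$ has density at least $\beta/2$. By Chebyshev's inequality, all these points miss it with probability at most $1/2$.

Choose $L=\lceil140\log n\rceil$ pairs $(a,b)$ by a walk on the graph of Fact 6, and let $I$ consist of all resulting points that lie in $[n]$. Then $\Pr[z_I=0]\le0.95^L\le n^{-10}$ and $|I|\le L|\Xi|\le k_0$. The walk uses $2\log M+3(L-1)\le450\log n$ bits. ∎

### 5.2 A resilient family with short output

**Lemma 12.** *Given a $(k_0,\Lambda_0)$-probe, there are linear maps $f_s:\mathcal X\to\mathbb F_2^{2v}$, indexed by $s\in\{0,1\}^{tv}$, that each read at most $k_0$ symbols and form a $(\Lambda_0-10\log n,\ n^{-4})$-resilient family.*

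*Proof.* Let $u=\lceil11\log n\rceil$. The seed specifies $I$ and two elements $\xi,\zeta\in\mathbb F_{2^u}$. This takes at most $473\log n\le tv$ bits, and any remaining bits are ignored. List the bits of $z_I$ as $b_0,b_1,\dots$, and let $f_s(z)$ be the first $2v$ coordinates of $\zeta\sum_jb_j\xi^j$ in a fixed basis over $\mathbb F_2$.

If $z_I\ne0$, the sum vanishes with probability at most $n/2^u\le n^{-10}$. When it does not vanish, $f_s(z)$ is uniform. So for all but a $2^{-\Lambda_0}$ fraction of $z$,
$$\Pr_s[f_s(z)=0]\le2^{-2v}+2n^{-10}.\tag{2}$$

Now suppose $\rho_x\preceq2^\Lambda\sigma$ with $\Lambda=\Lambda_0-10\log n$. Put $\bar\rho=\mathbb E_x\rho_x$ and $\tau=(\sigma+\bar\rho)/2$, and work on the support of $\tau$. Define
$$G(x,x')=\mathrm{Tr}\big(\tau^{-1/2}\rho_x\tau^{-1/2}\rho_{x'}\big).$$
Since $\rho_x\preceq2^{\Lambda+1}\tau$ and $\bar\rho\preceq2\tau$, we have $0\le G\le2^{\Lambda+1}$ and $\mathbb E_{x,x'}G\le2$.

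Hölder's inequality and $\|\tau^{1/4}\|_4=1$ give $\|X\|_1\le\|\tau^{-1/4}X\tau^{-1/4}\|_2$. Apply this to each summand of $\Delta(f_s,\rho)$, and then apply Cauchy–Schwarz over $s$ and $a$. Using the identity
$$\sum_a(\mathbf 1[f_s(x)=a]-2^{-2v})(\mathbf 1[f_s(x')=a]-2^{-2v})=\mathbf 1[f_s(x\oplus x')=0]-2^{-2v},$$
we obtain
$$\big(\mathbb E_s\Delta(f_s,\rho)\big)^2\le2^{2v}\,\mathbb E_{x,x'}\Big[\big(\Pr_s[f_s(x\oplus x')=0]-2^{-2v}\big)G(x,x')\Big].$$
Split the expectation according to whether (2) holds for $x\oplus x'$. Since $2^{2v}\le4n$, the right side is at most
$$4n\big(4n^{-10}+2^{-\Lambda_0}2^{\Lambda+1}\big)=24n^{-9}\le n^{-8}.\qquad∎$$

### 5.3 Reusing the seed

For a string-valued function $\omega$, write $\rho^\omega_x=\rho_x\otimes|\omega(x)\rangle\langle\omega(x)|$.

**Lemma 13.** *Let $h=(f_1,\dots,f_J)$, where each $f_j$ outputs $2v$ bits. If $\omega_j(x)$ determines $f_1(x),\dots,f_{j-1}(x)$ for each $j$, then $\Delta(h,\rho)\le\sum_j\Delta(f_j,\rho^{\omega_j})$.*

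*Proof.* We have the telescoping identity
$$\mathbf 1[h=a]-2^{-2vJ}=\sum_j\mathbf 1[f_{<j}=a_{<j}]\,\big(\mathbf 1[f_j=a_j]-2^{-2v}\big)\,2^{-2v(J-j)}.$$
Substitute it into $\Delta(h,\rho)$ and use the triangle inequality. In the $j$-th term, summing over $a_{>j}$ cancels the last factor. Splitting each event $\{f_{<j}=a_{<j}\}$ into level sets of $\omega_j$ can only increase the sum of trace norms. The resulting sum is $\Delta(f_j,\rho^{\omega_j})$. ∎

For the warmup, take $\beta=1/4$ and inputs made of $t$ segments $x^1,\dots,x^t\in\mathbb F_2^n$. Let $h_s(x)=(f_s(x^1),\dots,f_s(x^t))$, and let $\omega_j(x)$ list every segment except $x^j$.

Fixing those segments does not increase the leakage of an encoding. So $\mathbb E_s\Delta(f_s(x^j),\rho^{\omega_j})$ is an average of quantities bounded by Lemma 12. By Lemma 13, the family is $(\Omega(n),tn^{-4})$-resilient. It has $2^{tv}$ seeds and $2tv$ output bits, and each map reads $O(\log n)$ bits. Theorem 9 now gives a polynomial-size CNF on $tn$ variables with $Q^*=\Omega(n)$.

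## 6 A Lower Bound of $(1-O(\log\gamma/\gamma))\,n/2$ Qubits

### 6.1 A resilient family with long output

**Proposition 14.** *Given a $(k_0,\Lambda_0)$-probe, there are $2^{vt^2}$ linear maps $h_e:\mathcal X\to\mathbb F_2^{2vt^2}$ that each read at most $t^2k_0$ symbols and form a $(\Lambda_0-O(\sqrt n\log n),\ t^2n^{-4})$-resilient family.*

*Proof.* A seed $e$ assigns a $v$-bit string to every point of the plane $\mathbb F_t^2$. Let $L_1,\dots,L_{t^2}$ be the non-vertical lines. Each has $t$ points, and two of them share at most one point. With $f_s$ as in Lemma 12, define
$$h_e(x)=\big(f_{e|L_1}(x),\dots,f_{e|L_{t^2}}(x)\big).$$
Put $A=2vt^22^v=O(\sqrt n\log n)$. Let $\rho$ have leakage at most $\Lambda=\Lambda_0-10\log n-A$, witnessed by $\sigma$.

Fix $j$ and fix $e$ outside $L_j$. For each $i<j$, the string $e|L_i$ has at most $2^v$ possible values. Let $\omega_j(x)$ list $f_{e|L_i}(x)$ for every $i<j$ and every such value, padded to $A$ bits. This function does not depend on $e|L_j$. For every choice of $e|L_j$, it determines the first $j-1$ blocks of $h_e(x)$. Moreover,
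$$\rho_x^{\omega_j}\preceq2^{\Lambda+A}\,\sigma\otimes2^{-A}I .$$
By Lemma 12, the average of $\Delta(f_{e|L_j},\rho^{\omega_j})$ over $e|L_j$ is at most $n^{-4}$. Average over the rest of $e$, sum over $j$, and apply Lemma 13. ∎

Whenever $\Lambda_0\ge n^{2/3}$, this family meets the hypotheses of Theorem 9. Indeed, $2\le\Lambda\le n$, the error is $O(n^{-4})$, and $|E|2^{-m}=2^{-vt^2}\le1/n$.

### 6.2 Concluding the proof of Theorem 1

Let $\gamma\ge2820t^2$ and $\beta=1410t^2/\gamma$. Apply Proposition 14 to the probe of Lemma 11, and define $g$ by (1) with every $c_e=0$.

Each $h_e$ reads at most $705t^2\log n/\beta=\frac\gamma2\log n$ variables. Its constraint is therefore a CNF with at most $n^{\gamma/2}$ clauses of at most that width. There are at most $n^{t^2}\le n^{\gamma/2}$ constraints. Listing the seeds, testing surjectivity and writing the clauses takes time $n^{O(\gamma)}$.

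By Theorem 9,
$$Q^*(g(x\oplus y))\ge\big(1-\mathrm{Ent}(\beta)\big)\frac n2-O(\sqrt n\log n).$$
Since $\mathrm{Ent}(\beta)=O(\log\gamma/\gamma)$, Theorem 1 follows. ∎

### 6.3 Smaller widths

**Lemma 15.** *Let $7\le\ell\le\log n$, and let $N$ be the largest power of four with $N2^\ell\le n$. Then $(\mathbb F_2^\ell)^N$ has a probe with $k_0=\lceil20\log n/\ell\rceil$ and $\Lambda_0=2n4^{-\ell}$.*

*Proof.* Let $\delta=8\cdot2^{-\ell}$. By the Chernoff bound, a uniform $z$ has at least $\delta N$ zero symbols with probability at most $(e/8)^{\delta N}\le2^{-\delta N}\le2^{-\Lambda_0}$. Fix any other $z$.

Let $I$ be a walk with $k_0$ vertices on the $7\ell$-th power of the $N$-vertex graph of Fact 6. This power has eigenvalue bound $2^{-\ell}$, so
$$\Pr[z_I=0]\le(9\cdot2^{-\ell})^{k_0}\le2^{-\ell k_0/2}\le n^{-10}.$$
Since $\ell k_0\le21\log n$, the walk uses at most $\log N+21\ell k_0\le450\log n$ bits. ∎

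*Proof of Theorem 2.* Let $400t^2\le k\le\log n$ and $\ell=\lceil40t^2\log n/k\rceil$. The probe of Lemma 15 satisfies
$$t^2k_0\le k\qquad\text{and}\qquad\Lambda_0\ge\tfrac12n^{1-80t^2/k}\ge\tfrac12n^{4/5}.$$
Proposition 14 and Theorem 9 give a function $g$ on $(\mathbb F_2^\ell)^N$ with
$$Q^*(g(x\oplus y))\ge\Lambda_0/4\ge n^{1-(80t^2+3)/k},$$
where we used $n^{1/k}\ge2$.

Alice represents $x$ by the $N2^\ell\le n$ Boolean variables $\mathbf 1[x_i=a]$. Given $y$, Bob writes one clause for each constraint and each assignment to its symbols that would violate it. The clause says that one of those symbols has a different value, so it has width at most $k$. The number of clauses is at most $n^{t^2}2^{\ell t^2k_0}\le n^{22t^2}$. On Alice's assignment, this CNF evaluates to $g(x\oplus y)$. ∎

### 6.4 A hard CNF with low approximate degree

Theorem 9 holds for all offsets $c_e$, so we may choose them at random.

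**Proposition 16.** *In Section 6.2, choose the $c_e$ independently and uniformly. With probability at least $1-2^{-n}$, the resulting $g$ is approximated pointwise within $1/3$ by a polynomial of degree $O(\gamma\sqrt{n\log n})$.*

*Proof.* Let $Z(z)$ count the constraints violated by $z$. It is a polynomial of degree at most $\gamma\log n$. For fixed $z$ and $M=\lceil2n/\log n\rceil$,
$$\Pr[Z(z)\ge M]\le(|E|2^{-m})^M\le n^{-M}\le4^{-n}.$$
So with the stated probability, $Z<M$ everywhere. Compose $Z$ with a scaled Chebyshev polynomial of degree $O(\sqrt M)$ that equals $1$ at $0$ and has absolute value at most $1/3$ on $[1,M]$. ∎

For such a $g$, the matrix $g(x\oplus y)$ has approximate rank $2^{\tilde O(\sqrt n)}$. Its linear lower bound therefore cannot be proved through approximate rank.

## 7 A Nearly Matching Protocol

*Proof of Proposition 3.* Split $x$ into $B=\lceil\sqrt n\rceil$ blocks of $B$ bits, padding with zeros. Put $p=n^{-1/(8k)}$ and $r=\lceil pB\rceil+k$, so that $2\le r<B$. Call an $r$-set $R$ of blocks *marked* if $x_R$ falsifies a clause. If $g(x)=1$, no set is marked. Otherwise the marked fraction is at least $((r-k)/B)^k\ge n^{-1/8}=:\mu$.

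**Setup.** Alice prepares the uniform superposition over pairs $(R,i)$ with $i\in R$. Controlled on $R$, she superdense-codes $x_R$, and she sends the result together with the register $(R,i)$. This costs $rB/2+O(B)$ qubits. Bob decodes unitarily and obtains the uniform superposition $\phi$ of the vectors $|R,i\rangle|x_R\rangle$. Here the last register has one slot per block and is zero outside $R$.

**Two reflections.** Within the span of these vectors, let $P_1$ and $P_2$ project onto the spans of
$$\Big\{\sum_{i\in R}|R,i\rangle|x_R\rangle: R\text{ unmarked}\Big\}\quad\text{and}\quad\Big\{\sum_{i\notin R'}|R'\cup i,i\rangle|x_{R'\cup i}\rangle:|R'|=r-1\Big\},$$
respectively. Bob can reflect about $P_1$ by himself. To reflect about $P_2$, he has Alice XOR block $i$ out of its slot, reflects the register $(R,i)$, and has her restore the slot. So $W=(2P_1-I)(2P_2-I)$, or its controlled version, costs $O(\sqrt n)$ qubits.

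We always have $P_2\phi=\phi$. If $g(x)=1$, then also $P_1\phi=\phi$, and so $W\phi=\phi$.

Suppose $g(x)=0$. Let $D$ be the walk on $r$-sets that deletes a random element and then adds a random absent one. Its second eigenvalue is $1-\frac{B}{r(B-r+1)}\le1-\frac1r$. On the range of $P_1$, the operator $P_1P_2P_1$ is the restriction of $D$ to unmarked sets. A unit vector on those sets has squared overlap at most $1-\mu$ with the uniform vector. Hence $\|P_1P_2\|^2\le1-\mu/r$.

By Jordan's lemma on pairs of projections, $\phi$ lies in the span of eigenvectors of $W$ with eigenvalues $e^{\pm2\mathrm i\theta}$, where $\sin^2\theta\ge\mu/r$. For $J=\lceil2\sqrt{r/\mu}\rceil$, the operator $\frac1J\sum_{j<J}W^j$ has norm at most $1/2$ on that span.

**The test.** Bob applies $W^j$ controlled on a counter in uniform superposition over $0\le j<J$. He does this with $\lceil c\log n\rceil$ fresh counters, and accepts if all are then found in the uniform state. He accepts with probability $1$ if $g(x)=1$, and with probability at most $n^{-c}$ otherwise.

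The total cost is $pn/2+O(n^{13/16}\log n)$. Since $pn\ge n^{7/8}$, this is $(\frac12+o(1))pn$. ∎

## 8 Larger Savings Imply Subexponential Learning

We now prove Theorem 4. If (A) fails, some circuit with narrow clauses has linear threshold degree. Replacing its inputs by arbitrary local functions then forces a nearly minimal margin.

### 8.1 Narrow clauses

The first lemma is the decomposition of [Bsh96, KS04].

**Lemma 17.** *Let $F$ be a depth-three circuit of size $s$ on $m$ variables, and let $1\le k\le m$. Some restriction $F'$ of $F$ has all surviving clauses of width at most $k$ and satisfies $\deg_\pm F\le\deg_\pm F'+(2m/k)\ln s+1$.*

*Proof.* Call a clause wide if it has more than $k$ literals. Let $D$ be the largest threshold degree of a restriction with no wide clause. We claim that a restriction with fewer than $(1-k/2m)^{-r}$ wide clauses has threshold degree at most $D+r$. The proof is by induction on the number of free variables.

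The claim is immediate if no clause is wide. Otherwise $r\ge1$, and some literal $z$ occurs in at least a $k/2m$ fraction of the wide clauses. By induction, setting $z=1$ leaves a function sign-represented by some $p_1$ of degree at most $D+r-1$. Setting $z=0$ leaves one sign-represented by some $p_0$ of degree at most $D+r$. For large $L$, the polynomial $p_0+Lzp_1$ proves the claim.

Now take $r=\lfloor(2m/k)\ln s\rfloor+1$. ∎

### 8.2 From threshold degree to margin

The second lemma is in the spirit of the pattern matrix method [She11], with random truth tables as gadgets.

**Lemma 18.** *Let $F:\{0,1\}^m\to\{0,1\}$ have threshold degree at least $d$. Let $\Gamma_1,\dots,\Gamma_m\subseteq[n]$ satisfy $|\bigcup_{j\in S}\Gamma_j|\ge n-m$ whenever $|S|\ge d$. Let $\mathcal C$ consist of the functions $F(K_1(x_{\Gamma_1}),\dots,K_m(x_{\Gamma_m}))$, over all Boolean functions $K_1,\dots,K_m$. Then $\mathsf{PM}(\mathcal C)\ge2^{n-2m}$.*

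*Proof.* By linear programming duality, there is a function $\psi$ with $\mathbb E|\psi|=1$, $(2F-1)\psi\ge0$, and $\hat\psi(S)=0$ for $|S|<d$. Since $|\psi|\le2^m$, we have $\sum_S\hat\psi(S)^2=\mathbb E\psi^2\le2^m$.

Let $\Phi$ and $(w_K)$ witness $\mathsf{PM}(\mathcal C)=M$. Choose the $K_j$ independently and uniformly, and write $K(x)$ for the string of their values. For each $x$ this string is uniform. Hence, with $u_K=\mathbb E_x[\psi(K(x))\Phi(x)]$,
$$1=\mathbb E_{K,x}|\psi(K(x))|\le\mathbb E_K\langle w_K,u_K\rangle\le\sqrt{M\cdot\mathbb E_K\|u_K\|^2}.$$
Expanding $\psi$ in characters gives
$$\mathbb E_K\big[\psi(K(x))\psi(K(x'))\big]=\sum_S\hat\psi(S)^2\,\mathbf 1\Big[x,x'\text{ agree on }\textstyle\bigcup_{j\in S}\Gamma_j\Big].$$
Since $\langle\Phi(x),\Phi(x')\rangle\le1$, it follows that $\mathbb E_K\|u_K\|^2\le2^m\cdot2^{-(n-m)}$. ∎

### 8.3 Concluding the proof of Theorem 4

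The learning claim in (A) follows from the degree claim by [MT94]. So suppose the degree claim fails. Apply Lemma 17 with $k=\kappa\log m$ for a large constant $\kappa$. We obtain a constant $\delta>0$ and, for infinitely many $m$, a depth-three circuit $F$ on $m$ variables with size at most $m^\kappa$, clauses of width at most $\kappa\log m$, and $\deg_\pm F\ge\delta m$.

Fix an integer $\lambda\ge2$, and put $n=\lambda m$ and $a=\lceil\ln(2e\lambda)/\delta\rceil+1$. Take $a$ independent random partitions of $[n]$ into $m$ labeled parts of size $\lambda$. Let $\Gamma_j$ be the union of their $j$-th parts, so that $|\Gamma_j|\le a\lambda$.

If $|S|\ge\delta m$, then $\bigcup_{j\in S}\Gamma_j$ misses a given $m$-set with probability at most $e^{-\delta am}$. There are at most $2^m\binom{\lambda m}m\le(2e\lambda)^m$ choices of $S$ and the $m$-set. So some choice of partitions meets the hypothesis of Lemma 18 with $d=\delta m$, and the resulting class satisfies
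$$\mathsf{PM}(\mathcal C)\ge2^{(1-2/\lambda)n}.$$

**Depth three.** After substitution, each clause of $F$ depends on at most $a\lambda\kappa\log m$ variables. Write it as a CNF and merge it into the AND layer. The circuits in $\mathcal C$ then have size at most $n^{\kappa(a\lambda+1)}\le n^{C_1\lambda\log\lambda}$, where $C_1\ge1$ depends only on $\kappa$ and $\delta$. For large $\gamma$, choose $\lambda=\lfloor\gamma/(C_1\log\gamma)\rfloor$. The size is at most $n^\gamma$, and $2/\lambda\le4C_1\log\gamma/\gamma$.

**Depth four.** Write each $K_j$ and its negation as a DNF, and merge the OR gates into the clauses. This adds at most $m2^{a\lambda}$ gates. So for every fixed $\lambda$ and large $m$, the size is at most $n^{\kappa+1}$. Given $c>0$, choose $\lambda\ge2/c$.

Both parts of (B) follow for a sufficiently large $C'$. ∎
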